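# LAW OF LARGE NUMBERS FOR POLYNOMIALLY INTERPOLATED RANDOM FUNCTIONS: A DESIGN AND THE SHARP MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each $\beta>0$, a fixed observational design with $\lfloor n^\beta\rfloor$ points for the $n$th curve is shown to exist under which Lagrange interpolation obeys the strong law of large numbers in the uniform norm. The law holds for the $d$th tensor product surface of every continuous random function $X$ on $[0,1]$ with $\mathrm E[\|X\|^d\log^d(e+\|X\|)]<\infty$, although the interpolants of a single curve may diverge. For non-random curves, this gives an array of nodes for which the summability theorems of Fejér and of Hardy and Littlewood hold for Lagrange interpolation. It is also shown that no weaker moment condition on $\|X\|$ suffices, for any design of this size or for any other linear projections onto polynomials of the same degrees.

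**Key words and phrases:** Fejér's theorem, functional data, Lagrange interpolation, strong law of large numbers, strong summability.

## 1. INTRODUCTION

Moments of discretely observed functional data are often estimated by reconstructing each curve and averaging. Nagy and Gijbels (2017) proved a uniform strong law of large numbers (SLLN) for such estimators. For moments of order $d$ under a dense design, they need only continuity of the curves, $\mathrm E[\|X\|^d]<\infty$, and a bound on the reconstruction error by a modulus of continuity. They verify this bound for piecewise linear interpolation, and remark that smoother reconstructions bring in tuning parameters.

We ask how far their result extends beyond that bound. The test case is the interpolating polynomial, which is smooth and has no tuning parameter. By the theorem of Faber (1914), it violates the bound under every dense design. We show that the SLLN nevertheless holds for a suitably chosen design with $\lfloor n^\beta\rfloor$ points for the $n$th curve, provided that $\mathrm E[\|X\|^d\log^d(e+\|X\|)]<\infty$. One design serves all $d$ and all such distributions. A counterexample, valid for all designs of this size at once, shows that the logarithmic factor cannot be reduced.

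Related statistical work gives convergence rates under smoothness assumptions (Li and Hsing, 2010, Berger et al., 2023). Without smoothness, our problem is non-trivial even for a non-random curve, where it asks whether the arithmetic means of the Lagrange interpolants converge. For Fourier partial sums this is the theorem of Fejér (1904), strengthened by Hardy and Littlewood (1913) to means of powers of the absolute errors. For interpolation, the results known to us are negative. At the Chebyshev nodes the arithmetic means can diverge almost everywhere (Erdős and Halász, 1991, correcting Erdős and Grünwald, 1938). For arbitrary nodes, the interpolants of some continuous function diverge almost everywhere (Erdős and Vértesi, 1980), and the Lebesgue function grows at least logarithmically even on average (Erdős and Szabados, 1978; see Tao, 2026, for the sharp constant). To our knowledge, no array with $n$ nodes in the $n$th row was known to satisfy Fejér's theorem.

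Section 2 describes the design, Section 3 states the main results, and Section 4 applies them to means and covariances. All proofs are in the Appendix.

## 2. NOTATION AND PRELIMINARIES

Let $\mathcal C([0,1]^d)$ carry the uniform norm $\|\cdot\|$, and let $\mathcal M(x,\delta)$ be the modulus of continuity of $x$. Write $\Pi_m$ for the polynomials of degree at most $m$. For $x\in\mathcal C([0,1])$, put $x^{\otimes d}(t_1,\dots,t_d)=\prod_{j=1}^dx(t_j)$, so that $\|x^{\otimes d}\|=\|x\|^d$. The letters $c,C$ denote positive constants which may change from line to line. Unless stated otherwise, they depend at most on the exponent $\beta$ below.

Let $X,X_1,X_2,\dots$ be independent and identically distributed in $\mathcal C([0,1])$. A *design* is a sequence of sets $\mathcal T_n\subset[0,1]$, where $\mathcal T_n$ has $M_n$ points. The curve $X_n$ is observed without noise on $\mathcal T_n$, and is reconstructed as $\tilde X_n$. Let $\nu(\mathcal T_n)$ be the largest gap in $\mathcal T_n\cup\{0,1\}$. The conditions of Nagy and Gijbels (2017) are

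- **(D.1)** $\mathcal T_n$ is independent of $X_n$;
- **(D.2)** $\nu(\mathcal T_n)\to0$ almost surely;
- **(D.3)** $\|x^{\otimes d}-\tilde x^{\otimes d}\|\le C_1\mathcal M(x^{\otimes d},C_2\,\nu(\mathcal T_n))$ for fixed $C_1,C_2$ and every continuous $x$ observed on $\mathcal T_n$.

Denote by $L_nx\in\Pi_{M_n-1}$ the polynomial that agrees with $x$ on $\mathcal T_n$. Except in Theorem 3, we take $\tilde X_n=L_nX_n$. The Lebesgue function $\lambda_n(t)$ is the norm of the functional $x\mapsto L_nx(t)$. Erdős and Szabados (1978) showed that, for any nodes and all large $M_n$,

$$\|L_n\|\ge\int_0^1\lambda_n(t)\,dt\ge c\log M_n.\tag{1}$$

Condition (D.3) would give $\|L_n\|^d\le1+2C_1$, so it fails whenever $M_n\to\infty$. Averaging can compensate for all curves only if different sets $\mathcal T_n$ share points.

**Lemma 1.** *Let the sets $\mathcal T_n$ be non-random and pairwise disjoint, with $M_n\to\infty$. Then $\limsup_n\|n^{-1}\sum_{i=1}^nL_ix\|=\infty$ for some $x\in\mathcal C([0,1])$.*

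We create shared points by rounding. Fix $\beta>0$, and put

$$M_n=\lfloor n^\beta\rfloor,\qquad \eta=\tfrac14\min\{1,\beta\},\qquad B_k=\{2^k,\dots,2^{k+1}-1\},\qquad Q_k=\lceil2^{\beta+2}\,2^{k(\beta+\eta)}\rceil$$

for $k\ge0$. On the circle $\mathbb R/2\pi\mathbb Z$, let $|\theta|$ be the distance from $\theta$ to $0$, and let $\zeta(\theta)=(1-\cos\theta)/2$. The multiples of $\pi/Q_k$ cut the circle into $2Q_k$ arcs, called *cells of level $k$*. Let $\rho_k(\theta)$ be the midpoint of the cell containing $\theta$.

Take independent $\tau_1,\tau_2,\dots$, uniformly distributed on $[\pi/3,2\pi/3]$. For $n\in B_k$, define

$$\theta_{j,n}=\frac{\tau_n+2\pi j}{M_n},\qquad \mathcal T_n=\{\zeta(\rho_k(\theta_{j,n})):j=1,\dots,M_n\}.\tag{2}$$

We discard the null event on which some $\theta_{j,n}$ is an endpoint of a cell. The phases $\tau_n$ are drawn once and are then held fixed.

**Lemma 2.** *The set $\mathcal T_n$ in (2) has exactly $M_n$ points, and $\nu(\mathcal T_n)\le3/M_n$. In particular, each realization of (2) satisfies (D.1) and (D.2).*

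Without the rounding, the sets (2) would almost surely be pairwise disjoint, and Lemma 1 would apply to them.

## 3. SLLN FOR TENSORS OF POLYNOMIALLY INTERPOLATED FUNCTIONS

For $\mathrm E[\|X\|^d]<\infty$, consider

$$T=\mathrm E[X^{\otimes d}],\qquad T_n=\frac1n\sum_{i=1}^nX_i^{\otimes d},\qquad\tilde T_n=\frac1n\sum_{i=1}^n\tilde X_i^{\otimes d}.$$

The SLLN in separable Banach spaces gives $\|T_n-T\|\to0$ almost surely (Ledoux and Talagrand, 2011, Corollary 7.10). To pass to $\tilde T_n$, we replace (D.3) by the following property.

**Definition.** A non-random design is *strongly summable* if there is $K<\infty$ such that, for all $x\in\mathcal C([0,1])$, $n\in\mathbb N$ and $p\ge1$,

$$\sup_{t\in[0,1]}\Big(\frac1n\sum_{i=1}^n|L_ix(t)|^p\Big)^{1/p}\le Kp\,\|x\|.\tag{3}$$

Taking $p=1+\log n$ in (3) gives

$$\|L_n\|\le eK(1+\log n).\tag{4}$$

By (1), the same choice of $p$ shows that, when $M_n=\lfloor n^\beta\rfloor$, no design satisfies (3) with $o(p)$ in place of $Kp$.

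**Theorem 1.** *For every $\beta>0$, almost every realization of the design (2) is strongly summable. For each such realization, every $x\in\mathcal C([0,1])$ and every $p\ge1$,*

$$\sup_{t\in[0,1]}\frac1n\sum_{i=1}^n|L_ix(t)-x(t)|^p\xrightarrow[n\to\infty]{}0.\tag{5}$$

The exceptional set of phases does not depend on $x$. The phases are suggested by an observation of Marcinkiewicz (1937): trigonometric interpolation, averaged over all shifts of an equispaced grid, gives the Fourier partial sum. The rounding limits the aliasing of high frequencies. It also reduces each block $B_k$ to a finite-dimensional problem, in which all $x$ can be treated together.

Write $\Psi_d(u)=u^d\log^d(e+u)$.

**Theorem 2.** *Let a design with $M_n=\lfloor n^\beta\rfloor$ be strongly summable, and let $d\in\mathbb N$. If $\mathrm E[\Psi_d(\|X\|)]<\infty$, then $\|\tilde T_n-T\|\to0$ almost surely.*

The moment condition is stronger than that of Nagy and Gijbels (2017). The next theorem shows that this loss is unavoidable.

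**Theorem 3.** *Let $d\in\mathbb N$, and let $m_n\to\infty$ be a non-decreasing sequence of non-negative integers. There is a random function $X$ with $\mathrm E[\|X\|^d]<\infty$ and the following property. For every sequence of bounded linear projections $P_n$ of $\mathcal C([0,1])$ onto $\Pi_{r_n}$, where $r_n\ge m_n$, the reconstructions $\tilde X_n=P_nX_n$ satisfy*

$$\limsup_{n\to\infty}\frac{\|\tilde X_n\|^d}{n}=\infty\quad\text{and}\quad\limsup_{n\to\infty}\|\tilde T_n\|=\infty\quad\text{almost surely}.\tag{6}$$

*Suppose further that $m_n=\lfloor n^\beta\rfloor-1$, and that $\psi:[0,\infty)\to[0,\infty)$ is non-decreasing with $\liminf_{u\to\infty}\psi(u)/\Psi_d(u)=0$. Then $X$ can be chosen so that also $\mathrm E[\psi(\|X\|)]<\infty$.*

The distribution of $X$ does not depend on the projections. By conditioning, Theorem 3 therefore covers random designs independent of the sequence $\{X_n\}$. It also covers least squares polynomial fits with any number of observation points, and orthogonal polynomial expansions of completely observed curves. If the degrees tend to infinity, however slowly, none of these methods obeys the SLLN under $\mathrm E[\|X\|^d]<\infty$ alone.

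## 4. APPLICATIONS TO MEANS AND COVARIANCES

Fix $\beta>0$ and a non-decreasing function $\psi:[0,\infty)\to[0,\infty)$. All designs in this section have $M_n=\lfloor n^\beta\rfloor$. For the mean function, the admissible moment conditions are characterized as follows.

**Theorem 4.** *These three conditions are equivalent:*

- (i) *$\liminf_{u\to\infty}\psi(u)/(u\log u)>0$;*
- (ii) *for some non-random design, $\|n^{-1}\sum_{i=1}^n\tilde X_i-\mathrm E[X]\|\to0$ almost surely for every $X$ with $\mathrm E[\|X\|+\psi(\|X\|)]<\infty$;*
- (iii) *the same holds for some random design independent of $\{X_n\}$.*

Let $\sigma$ be the covariance surface of $X$, and let

$$\tilde\sigma_n=\frac1n\sum_{i=1}^n\tilde X_i^{\otimes2}-\Big(\frac1n\sum_{i=1}^n\tilde X_i\Big)^{\otimes2}.$$

**Theorem 5.** *These three conditions are equivalent:*

- (i) *$\liminf_{u\to\infty}\psi(u)/(u\log u)^2>0$;*
- (ii) *for some non-random design, $\|\tilde\sigma_n-\sigma\|\to0$ almost surely for every $X$ with $\mathrm E[\|X\|^2+\psi(\|X\|)]<\infty$;*
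- (iii) *the same holds for some random design independent of $\{X_n\}$.*

Sharpness here concerns moment conditions on $\|X\|$. An individual distribution with heavier tails may still obey the SLLN. The positive results require that the experimenter chooses the design.

**4.1. Example: non-random curves.** Take $\beta=1$. Theorem 1 gives a triangular array with $n$ nodes in the $n$th row such that

$$\frac{L_1x+\dots+L_nx}{n}\to x\quad\text{uniformly, for every }x\in\mathcal C([0,1]).$$

The theorem of Erdős and Vértesi (1980) applies to this array too, so $\limsup_n|L_nx(t)|=\infty$ for some continuous $x$ and almost all $t$. By (5), such divergence is rare. For all $x$, $t$ and $\varepsilon>0$, the indices $n$ with $|L_nx(t)-x(t)|>\varepsilon$ have density zero.

**4.2. Example: condition (D.3) on average.** For a strongly summable design, apply (3) with $2n$ terms to $x-y$, where $y\in\Pi_{M_n-1}$. Since $L_iy=y$ for $i\ge n$,

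$$\sup_{t\in[0,1]}\Big(\frac1n\sum_{i=n}^{2n-1}|L_ix(t)-x(t)|^p\Big)^{1/p}\le(2K+1)\,p\inf_{y\in\Pi_{M_n-1}}\|x-y\|.$$

Thus the averaged error is bounded by a multiple of the best polynomial approximation error, with no logarithmic loss. By Jackson's theorem and $\nu(\mathcal T_n)\ge1/(M_n+1)$, the infimum is at most $C\mathcal M(x,2\nu(\mathcal T_n))$. This is the right-hand side of (D.3) for $d=1$.

## APPENDIX: PROOFS

The map $x\mapsto x\circ\zeta$ identifies $\mathcal C([0,1])$ with the even continuous functions on the circle, and $\Pi_m$ with the cosine polynomials of degree at most $m$. We write $\hat h(\xi)=(2\pi)^{-1}\int h(\theta)e^{-\mathrm i\xi\theta}d\theta$. Bernstein's inequality states that $\|u'\|\le m\|u\|$ for a trigonometric polynomial $u$ of degree at most $m$.

**Proof of Lemma 1.** By disjointness, the functional $x\mapsto n^{-1}\sum_{i\le n}L_ix(t)$ has norm $n^{-1}\sum_{i\le n}\lambda_i(t)$. By (1), the integral of this norm over $t$ tends to infinity. The uniform boundedness principle gives the claim. $\square$

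**Proof of Lemma 2.** The $2M_n$ points $\pm\theta_{j,n}$ cut the circle into arcs of lengths $2\tau_n/M_n$ and $(2\pi-2\tau_n)/M_n$. Both lengths lie between $2\pi/(3M_n)$ and $4\pi/(3M_n)$. Since $Q_k\ge4M_n$, these points lie in different cells. As $\rho_k$ is odd, the $M_n$ points in (2) are distinct. After rounding, the gaps on the circle are at most $4\pi/(3M_n)+\pi/(4M_n)<5/M_n$, and $\zeta$ is $1/2$-Lipschitz. $\square$

**Auxiliary results for Theorem 1.** Until the end of the proof of Theorem 1, for a given $k$ we write

$$b=2^k,\qquad N=b^\beta,\qquad Q=Q_k,\qquad\rho=\rho_k.$$

Then $4Nb^\eta\le Q\le CNb^\eta$, and $N/2\le M_n\le2^\beta N$ for $n\in B_k$. A *step function* is a real function that is constant on each cell of level $k$. Put

$$D_nh=\frac1{M_n}\sum_{j=1}^{M_n}h(\theta_{j,n})-\frac1{2\pi}\int_{-\pi}^{\pi}h.$$

The first lemma is the standard large sieve inequality, with the proof of Gallagher (1967).

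**Lemma 3.** *Let $h\in L^2(\mathbb R)$ vanish outside an interval of length $a$. Let $\{\xi_r\}$ be a finite family of reals, at most $\kappa$ of which, counted with multiplicity, lie in any interval of length $1/a$. Then $\sum_r|\hat h(\xi_r)|^2\le\kappa a\int|h|^2$.*

*Proof.* Translating $h$ does not change $|\hat h|$, so let the interval be $[0,a]$. Plancherel's identity gives $\|\hat h'\|_2\le a\|\hat h\|_2$. Moreover,

$$|\hat h(\xi)|^2\le\int_\xi^{\xi+1/a}\big(a|\hat h|^2+2|\hat h||\hat h'|\big).$$

Summing over $\xi=\xi_r$ gives at most $3\kappa a\|\hat h\|_2^2=3\kappa a(2\pi)^{-1}\int|h|^2$. $\square$

**Lemma 4.** *Almost surely, the following holds for all large $k$. If an arc $A$ of length $a\in[1/N,2\pi]$ is a union of cells, and a step function $h$ vanishes outside $A$, then*

$$\frac1b\sum_{n\in B_k}|D_nh|^2\le C\Big(\frac1N+ab^{-\eta}\Big)\int h^2.\tag{7}$$

*Proof.* We first bound the expectation for a fixed $h$. The $2\pi$-periodic function $\tau\mapsto M^{-1}\sum_{j=1}^Mh((\tau+2\pi j)/M)$ has Fourier coefficients $\hat h(lM)$, $l\in\mathbb Z$. The density of $\tau_n$ is at most $3/\pi$, so Parseval's identity gives

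$$\mathrm E[|D_nh|^2]\le12\sum_{l\ge1}|\hat h(lM_n)|^2.\tag{8}$$

Consider the terms with $l\le b^{3\eta}$. The derivative of $y^\beta$ on $[b,2b]$ is at least $cN/b$. Hence, for an interval $U$ of length $\ell$,

$$\#\{n\in B_k:M_n\in U\}\le1+C(\ell+1)\frac bN\le Cb\Big(\frac\ell N+b^{-4\eta}\Big).\tag{9}$$

If $lM_n\in[y,y+1/a]$, then $2^{-\beta}y/N\le l\le2y/N+2$, because $1/a\le N$. The sum of $1/l$ over the positive integers in this range is at most $C$, uniformly in $y$. Apply (9) with $\ell=1/(al)$ and sum over those $l$ in this range with $l\le b^{3\eta}$. This shows that $[y,y+1/a]$ contains at most $Cb\{(aN)^{-1}+b^{-\eta}\}$ of the numbers $lM_n$, counted with multiplicity. Regarding $A$ as an interval of the line, we obtain from Lemma 3

$$\sum_{n\in B_k}\ \sum_{1\le l\le b^{3\eta}}|\hat h(lM_n)|^2\le Cb\Big(\frac1N+ab^{-\eta}\Big)\int h^2.$$

For the remaining terms, the total variation of $h$ is at most $(2Q/\pi)\int|h|\le Q(a\int h^2)^{1/2}$. Therefore, for each $n\in B_k$,

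$$\sum_{l>b^{3\eta}}|\hat h(lM_n)|^2\le C\frac{Q^2}{N^2}\,b^{-3\eta}a\int h^2\le Cab^{-\eta}\int h^2.$$

Together with (8), these bounds give

$$\sum_{n\in B_k}\mathrm E[|D_nh|^2]\le\mu\int h^2,\qquad\mu=Cb\Big(\frac1N+ab^{-\eta}\Big).\tag{10}$$

Next we make the bound uniform in $h$. For each $n\in B_k$, the arc $A$ contains at most $CaN$ of the points $\theta_{j,n}$. They lie in different cells, so $\sum_jh(\theta_{j,n})^2\le(Q/\pi)\int h^2$. By the Cauchy–Schwarz inequality,

$$|D_nh|^2\le R\int h^2,\qquad R=Cab^\eta.\tag{11}$$

We use the matrix Chernoff inequality in the following form (Tropp, 2012, Theorem 1.1). Let $S_n$ be finitely many independent positive semidefinite $r\times r$ matrices with spectral norms $\|S_n\|\le R$, and let $\|\sum_n\mathrm E[S_n]\|\le\mu$. Then

$$\mathbb P\Big(\Big\|\sum_nS_n\Big\|\ge e^2\mu\Big)\le re^{-\mu/R}.$$

Apply it to the quadratic forms $h\mapsto|D_nh|^2$, $n\in B_k$, on the step functions vanishing outside $A$, with the $L^2$ inner product. Here $r\le2Q$, and (10) and (11) give $\mu/R\ge cb^{1-2\eta}\ge cb^{1/2}$. There are at most $4Q^2$ arcs $A$. So the probability that (7) fails for some $A$ and $h$ is at most $8Q^3\exp(-cb^{1/2})$. This is summable in $k$, and the Borel–Cantelli lemma applies. $\square$

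**Proof of Theorem 1.** Fix phases for which Lemma 4 holds. Let $k$ be large, $n\in B_k$ and $\|x\|\le1$. Write $M=M_n$ and $\theta_j=\theta_{j,n}$.

*Step 1: the unrounded nodes.* The numbers $\cos\theta_j$ are the $M$ distinct zeros of $\cos M\phi-\cos\tau_n$, viewed as a polynomial in $\cos\phi$. Its derivative at $\cos\theta_j$ is $M\sin\tau_n/\sin\theta_j$. Also,

$$\frac{2\sin\theta}{\cos\phi-\cos\theta}=\cot\frac{\theta-\phi}2+\cot\frac{\theta+\phi}2.$$

By Lagrange's formula, the cosine polynomial of degree less than $M$ that agrees with a function $g$ at all $\theta_j$ is

$$I_ng(\phi)=\frac{w(\phi)}M\sum_{j=1}^Mg(\theta_j)\Big(\cot\frac{\theta_j-\phi}2+\cot\frac{\theta_j+\phi}2\Big),\qquad w(\phi)=\frac{\cos M\phi-\cos\tau_n}{2\sin\tau_n}.\tag{12}$$

Singular terms are defined by continuity. Since $\cos\tau_n=\cos M\theta_j$, we have $|w(\phi)|\le\min\{2,M|\theta_j\pm\phi|\}$ for each $j$ and either sign. Together with $|\cot(\theta/2)|\le2/|\theta|$, this gives

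$$\Big|\frac{w(\phi)}M\cot\frac{\theta_j\pm\phi}2\Big|\le C\min\Big\{1,\frac1{M|\theta_j\pm\phi|}\Big\}.\tag{13}$$

The $\theta_j$ are equispaced, so $\|I_ng\|\le Ck\max_j|g(\theta_j)|$.

*Step 2: the effect of rounding.* Put $u=(L_nx)\circ\zeta$ and $g=x\circ\zeta\circ\rho$. Then $g$ is an even step function with $|g|\le1$ and $g(\theta_j)=u(\rho(\theta_j))$. Since $u=I_nu$, Bernstein's inequality yields

$$\|u-I_ng\|\le Ck\,\frac MQ\,\|u\|\le Ck2^{-k\eta}\|u\|.$$

For large $k$, the factor in front of $\|u\|$ is at most $1/2$. Hence $\|u\|\le2\|I_ng\|\le Ck$, and

$$\|u-I_ng\|\le Ck^22^{-k\eta}\le C.\tag{14}$$

*Step 3: reduction to $D_n$.* Define the step function

$$h_\phi(\theta)=g(\theta)\cot\frac{\rho(\theta)-\phi}2\ \mathbb I\big(|\rho(\theta)-\phi|>1/N\big).$$

It is the same for all $n\in B_k$. We replace $g(\theta_j)\cot((\theta_j-\phi)/2)$ in (12) by $h_\phi(\theta_j)$, noting that $|\rho(\theta)-\theta|\le1/(2N)$.

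At most $C$ indices satisfy $|\rho(\theta_j)-\phi|\le1/N$, and by (13) they contribute at most $C$. For every other index, $|\theta_j-\phi|\ge1/(2N)$, and by the mean value theorem the cotangent changes by at most $C/(N|\theta_j-\phi|^2)$. These changes sum to at most $CN$, and they are multiplied by $|w(\phi)|/M\le C/N$. The total error is thus at most $C$. The same holds with $-\phi$ in place of $\phi$.

Since $h_{-\phi}(\theta)=-h_\phi(-\theta)$, the function $h_\phi+h_{-\phi}$ has integral zero. Using (14), we conclude that

$$|L_nx(\zeta(\phi))|\le C\big(1+|D_nh_\phi|+|D_nh_{-\phi}|\big).\tag{15}$$

*Step 4: summation over scales.* Write $h_\phi=\sum_{s=1}^Sh_{\phi,s}$, where $S\le Ck$ and $h_{\phi,s}$ is the restriction of $h_\phi$ to the cells with $2^{s-1}/N<|\rho(\theta)-\phi|\le2^s/N$. Then $|h_{\phi,s}|\le4N2^{-s}$, and $h_{\phi,s}$ vanishes outside an arc of cells of length between $1/N$ and $C2^s/N$. This arc contains at most $C2^s$ of the points $\theta_{j,n}$. Hence $|D_nh_{\phi,s}|\le C$ and $\int h_{\phi,s}^2\le CN2^{-s}$. Lemma 4 gives

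$$\frac1b\sum_{n\in B_k}|D_nh_{\phi,s}|^2\le C(2^{-s}+2^{-k\eta}).$$

For $p\ge2$, combine this with $|D_nh_{\phi,s}|\le C$ and Minkowski's inequality:

$$\Big(\frac1b\sum_{n\in B_k}|D_nh_\phi|^p\Big)^{1/p}\le C\sum_{s=1}^S\big(2^{-s/p}+2^{-k\eta/p}\big)\le C\big(p+k2^{-k\eta/p}\big)\le Cp.$$

By (15), $2^{-k}\sum_{n\in B_k}|L_nx(t)|^p\le(Cp)^p$ for all $t$ and all $k\ge k_0$, where $k_0$ depends only on $\beta$ and the phases. The earlier blocks involve finitely many bounded operators, so they satisfy the same bound with a larger constant. The blocks that meet $\{1,\dots,n\}$ have total size less than $2n$. This proves (3) for $p\ge2$, and the case $1\le p<2$ follows from Jensen's inequality.

Finally, if $y$ is a polynomial, then $L_ix-x=L_i(x-y)-(x-y)$ for all but finitely many $i$. So the upper limit of the left side of (5) is at most $(Kp+1)^p\|x-y\|^p$. The Weierstrass theorem gives (5). $\square$

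**Proof of Theorem 2.** In this proof, constants may depend on $K$ and $d$. Let $Z,Z_1,Z_2,\dots$ be independent and identically distributed in $\mathcal C([0,1])$, with $\mathrm E[\Psi_d(\|Z\|)]<\infty$. We first show that

$$\limsup_{n\to\infty}\ \sup_t\frac1n\sum_{i=1}^n|L_iZ_i(t)|^d\le C\,\mathrm E[\|Z\|^d]\quad\text{almost surely}.\tag{16}$$

If $i\le n$ and $\|Z_i\|^d>\sqrt n$, then (4) gives $\|L_iZ_i\|^d\le C\Psi_d(\|Z_i\|)$. For fixed $y>0$ and $n\ge y^2$, these indices contribute at most

$$\frac Cn\sum_{i=1}^n\Psi_d(\|Z_i\|)\,\mathbb I(\|Z_i\|^d>y).$$

Applying the scalar SLLN and then letting $y\to\infty$, we see that their contribution tends to zero almost surely.

For the other indices, put $Y_{i,n}(t)=|L_iZ_i(t)|^d\,\mathbb I(\|Z_i\|^d\le\sqrt n)$. For fixed $n$ and $t$, these variables are independent and lie in $[0,y_n]$, where $y_n=C\sqrt n(1+\log n)^d$. Since each $Z_i$ has the law of $Z$, (3) gives

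$$\sum_{i=1}^n\mathrm E[Y_{i,n}(t)]\le\mathrm E\Big[\sum_{i=1}^n|L_iZ(t)|^d\Big]\le n\gamma,\qquad\gamma=(Kd)^d\,\mathrm E[\|Z\|^d].$$

The inequality $e^v\le1+2v$ on $[0,1]$ yields $\mathrm E[\exp(\sum_iY_{i,n}(t)/y_n)]\le\exp(2n\gamma/y_n)$. Hence

$$\mathbb P\Big(\sum_{i=1}^nY_{i,n}(t)\ge2n\gamma+n^{3/4}\Big)\le\exp(-n^{3/4}/y_n).\tag{17}$$

Let $t_j=\zeta(2\pi j/(7M_n))$ for $j=1,\dots,7M_n$. By Bernstein's inequality, $\|y\|\le2\max_j|y(t_j)|$ for all $y\in\Pi_{M_n-1}$. Apply this to the linear combinations of the truncated polynomials $L_iZ_i$, $i\le n$, with coefficients in the unit ball of the dual of $\ell^d$. It follows that

$$\sup_t\sum_{i=1}^nY_{i,n}(t)\le2^d\max_j\sum_{i=1}^nY_{i,n}(t_j).$$

Since $\sum_nM_n\exp(-n^{3/4}/y_n)<\infty$, (17) and the Borel–Cantelli lemma prove (16).

Now let $\mathcal B_rx$ be the Bernstein polynomial of $x$ of degree $r$, and take $Z_i=X_i-\mathcal B_rX_i$. Then $\|Z_i\|\le2\|X_i\|$, and $\tilde X_i-X_i=L_iZ_i-Z_i$ whenever $M_i>r$. Put

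$$\Delta_n=\sup_t\Big(\frac1n\sum_{i=1}^n|\tilde X_i(t)-X_i(t)|^d\Big)^{1/d}.$$

By (16) and the scalar SLLN, $\limsup_n\Delta_n^d\le C\,\mathrm E[\|X-\mathcal B_rX\|^d]$ almost surely. The right side tends to zero as $r\to\infty$, by dominated convergence. So $\Delta_n\to0$ almost surely.

The sequence $A_n=(n^{-1}\sum_{i\le n}\|X_i\|^d)^{1/d}$ is almost surely bounded. Replacing the $d$ factors one at a time and using Hölder's inequality, we obtain

$$\|\tilde T_n-T_n\|\le d\,\Delta_n(A_n+\Delta_n)^{d-1}\to0.$$

Together with $\|T_n-T\|\to0$, this proves the theorem. $\square$

**Auxiliary results for Theorem 3.** The Lozinski–Kharshiladze theorem states that a projection onto $\Pi_m$ has norm at least $c\log m$ (see Cheney, 1966, Chapter 6). We need a random test function that detects this growth and does not depend on the projection. As in classical proofs, we use translates of Fejér's polynomials. The next lemma shows that sufficiently many translates succeed. The constants in Lemmas 5 and 6 are absolute.

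**Lemma 5.** *Let $q$ be a complex polynomial of degree at most $r$, where $r\ge1$, with $q(0)\ne0$. Then the set $\{\alpha\in[0,2\pi):|q(e^{\mathrm i\alpha})|>|q(0)|/2\}$ has measure $s\ge cr^{-1/2}$.*

*Proof.* Normalize $|q(0)|=2$. The maximum principle gives $s>0$, and we may assume $s\le\pi/2$. We use the trigonometric Remez inequality (Borwein and Erdélyi, 1995, Theorem 5.1.2). It states that a real trigonometric polynomial of degree at most $r$, bounded in modulus by $1$ outside a set of measure $s\le\pi/2$, is bounded by $e^{Crs}$ everywhere. Apply this to $|q(e^{\mathrm i\alpha})|^2$. By subharmonicity of $\log|q|$,

$$2\pi\log4\le\int_0^{2\pi}\log|q(e^{\mathrm i\alpha})|^2\,d\alpha\le Crs^2.\qquad\square$$

**Lemma 6.** *There is $N_0>1$ such that, for every real $N\ge N_0$, some random function $W_N$ in $\mathcal C([0,1])$ with $\|W_N\|\le1$ satisfies*

$$\mathbb P(\|PW_N\|\ge c\log N)\ge c\tag{18}$$

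*for every $m\ge N$ and every bounded linear projection $P$ onto $\Pi_m$.*

*Proof.* We work with even functions on the circle and extend $P$ complex-linearly. If $\varepsilon$ is a symmetric random sign and $y,z$ are fixed functions, the triangle inequality gives

$$\mathbb P(\|y+\varepsilon z\|\ge\|z\|)\ge1/2.\tag{19}$$

First consider $N\le m\le N^{6/5}$. Put $J=\lceil N^{9/10}\rceil$ and $H=\lfloor N/2\rfloor$, and let

$$F(\theta)=\Big(\frac{\sin(J\theta/2)}{J\sin(\theta/2)}\Big)^2=\sum_{|r|<J}\frac{J-|r|}{J^2}e^{\mathrm ir\theta}.$$

For an integer $\lambda\in[N,N^{6/5}]$, define

$$g_\lambda(\theta)=e^{\mathrm i\lambda\theta}F(\theta)\sum_{0<|l|\le H}\frac{e^{\mathrm il\theta}}l.$$

The partial sums of $\sum_l\sin(l\theta)/l$ are uniformly bounded, so

$$|g_\lambda(\theta)|\le C\min\{1,(J|\theta|)^{-2}\}.\tag{20}$$

For large $N$, all frequencies of $g_\lambda$ lie in $[1,2N^{6/5}]$. With $e_v(\theta)=\cos v\theta$, set

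$$G_{\lambda,\alpha}(\theta)=g_\lambda(\theta-\alpha)+g_\lambda(-\theta-\alpha)=2\sum_{v\ge1}\hat g_\lambda(v)e^{-\mathrm iv\alpha}e_v(\theta).$$

Evaluating the projection at the point $\alpha$ gives

$$(PG_{\lambda,\alpha})(\alpha)=\sum_{1\le v\le m}\hat g_\lambda(v)(1+e^{-2\mathrm iv\alpha})+2\sum_{v>m}\hat g_\lambda(v)e^{-\mathrm iv\alpha}(Pe_v)(\alpha).$$

Each $Pe_v$ has degree at most $m$, so the second sum contains only negative frequencies in $\alpha$. Thus the right side equals $q(e^{-\mathrm i\alpha})$ for a polynomial $q$ of degree at most $3N^{6/5}$, with $q(0)=\sum_{v\le m}\hat g_\lambda(v)$.

Suppose that $|\lambda-m|\le J$. Then $q(0)$ is a convex combination of the sums $\sum_{-H\le l\le u,\,l\ne0}1/l$, where $u=m-\lambda-r$ satisfies $|u|<2J$. Each of these sums is at most $-\sum_{l=2J}^H1/l$. Therefore $|q(0)|\ge\log(H/(2J))\ge\frac1{12}\log N$ for large $N$. Call $(\lambda,\alpha)$ *good* if $\|PG_{\lambda,\alpha}\|\ge\frac1{24}\log N$. By Lemma 5, for each such $\lambda$ the good values of $\alpha$ have measure at least $cN^{-3/5}$. At least $J$ integers $\lambda\in[N,N^{6/5}]$ satisfy $|\lambda-m|\le J$.

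For $j=1,\dots,J$, choose independently a symmetric sign $\varepsilon_j$, an integer $\lambda_j$ uniform in $[N,N^{6/5}]$, and an angle $\alpha_j$ uniform in $[2\pi(j-1)/J,2\pi j/J)$. Put $V=\sum_j\varepsilon_jG_{\lambda_j,\alpha_j}$. By (20), $\|V\|\le C_0$ for an absolute constant $C_0$. Moreover,

$$\sum_{j=1}^J\mathbb P\big((\lambda_j,\alpha_j)\text{ is good}\big)\ge\frac J{N^{6/5}}\cdot\frac J{2\pi}\cdot cN^{-3/5}\ge c.$$

By independence, some pair is good with probability at least $1-e^{-c}$. Condition on all the pairs, and apply (19) to the sign of the first good one. This gives $\mathbb P(\|PV\|\ge\frac1{24}\log N)\ge c$.

Let $V_N$ be the real or the imaginary part of $V/C_0$, chosen by an independent fair coin. The law of $V_N$ depends only on $N$, and $V_N$ satisfies (18) for $N\le m\le N^{6/5}$.

To cover all $m\ge N$, put $N_j'=N^{(6/5)^j}$ and

$$W_N=\frac16\sum_{j\ge0}(5/6)^j\varepsilon_j'V_{N_j'},$$

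with new independent symmetric signs $\varepsilon_j'$. Then $\|W_N\|\le1$. Given $m$, choose $j$ with $N_j'\le m\le N_{j+1}'$. Since $(5/6)^j\log N_j'=\log N$, applying (19) to $\varepsilon_j'$ proves (18). $\square$

**Proof of Theorem 3.** We choose integers $n_k$ with $n_1\ge2$, $n_{k+1}\ge2n_k$ and $m_{n_k}\ge N_0$, and numbers $u_k>0$, such that

$$\sum_k\frac{u_k^d}{n_k}<\infty,\qquad\frac{(u_k\log m_{n_k})^d}{n_k}\to\infty.\tag{21}$$

For the first assertion, take $n_k$ so large that $\log m_{n_k}\ge k^3$, and put $u_k^d=n_k/k^2$.

For the second, take a sufficiently rapidly increasing sequence $u_k\ge e^{k^3}$ with $\psi(u_k)\le k^{-3}\Psi_d(u_k)$, and put $n_k=\lceil\Psi_d(u_k)/k\rceil$. Then both $u_k^d/n_k$ and $\psi(u_k)/n_k$ are at most $k^{-2}$. Since $n_k\ge u_k$, we have $\log m_{n_k}\ge c\log(e+u_k)$. The second ratio in (21) is therefore at least $c^dk/2$.

Let $X$ have the law of $u_kW_{m_{n_k}}$ with probability $1/n_k$, for $k\ge1$, and let $X=0$ with the remaining probability. This is possible because $\sum_k1/n_k\le1$. The bounds above give the required moments.

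For $n_k\le n<2n_k$ we have $r_n\ge m_{n_k}$, so Lemma 6 gives

$$\mathbb P\big(\|P_nX_n\|\ge cu_k\log m_{n_k}\big)\ge c/n_k.$$

These events are independent, and their probabilities have an infinite sum. Almost surely, infinitely many of them occur. By (21), this proves the first part of (6). The second part follows from

$$\|\tilde X_n\|^d=\|n\tilde T_n-(n-1)\tilde T_{n-1}\|\le n\big(\|\tilde T_n\|+\|\tilde T_{n-1}\|\big).\qquad\square$$

**Proof of Theorems 4 and 5.** Let $d=1$ and $d=2$, respectively. Under (i), $\Psi_d$ is bounded by a multiple of $1+\psi$. Theorems 1 and 2 then give (ii); for the covariance, Theorem 2 is used with both orders $1$ and $2$. Clearly (ii) implies (iii).

If (i) fails, take $X$ from the second assertion of Theorem 3 and condition on the design. For the mean, (6) contradicts (iii). For the covariance, when $n\ge2$,

$$n\,\tilde\sigma_n(t,t)\ge\tfrac12\big(\tilde X_n(t)-\tilde X_1(t)\big)^2.$$

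The first part of (6) then gives $\limsup_n\|\tilde\sigma_n\|=\infty$ almost surely, which again contradicts (iii). $\square$
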